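# Reproducing Causal Forests with Additive Tree Ensembles: Exact Worst-Case Error and Sharp Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal forest pools its trees before it divides, so it is not a sum of trees, and TreeHFD or TreeSHAP cannot be run on it directly. Patinier, Bénard and Törnqvist (2026) therefore explain an additive ensemble in its place. We determine how faithful any such replacement can be. Consider forests of depth $d$ without local centering, with outcomes in $[-1,1]$ and a treated fraction in $[\eta,1-\eta]$ in every leaf. In the worst case over these forests, the dimension and the covariate density, the best ensemble of depth $k\ge d$ has error exactly

$$(1-2\eta)\left(\frac{\sqrt{1-\eta}-\sqrt\eta}{\sqrt{1-\eta}+\sqrt\eta}\right)^{\lfloor k/d\rfloor-1}.$$

A second exact formula covers forests whose centered treatments average to zero in every leaf. In both cases, the worst-case error of the additive causal forest of Patinier et al. is exactly twice the optimum for its depth. Without a depth limit, we find the worst-case number of leaves up to constant factors, at every accuracy strictly between two consecutive values of the formula. For independent covariates, depth $O(d\log(1/\varepsilon))$ gives error $\varepsilon$ whatever the overlap. Finally, with fixed splits, oracle centering and poor overlap, a forest of stumps can nearly recover a treatment effect of which interactions up to any prescribed order explain almost nothing.

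## 1 INTRODUCTION

Causal forests (Athey et al., 2019) are widely used to estimate conditional average treatment effects (CATE). Explaining their predictions meets a structural obstacle. Fast explanation algorithms, such as TreeHFD for the Hoeffding functional decomposition (HFD) (Bénard, 2025), process one tree at a time and add the results. A causal forest, however, is a ratio of sums over trees. One therefore explains an additive ensemble that stands in for the forest, and the explanation reproduces the forest only as well as this ensemble does. Our objective is to find how small this loss can be made, and what it costs in depth and size.

### 1.1 Related Work

The closest work is Patinier et al. (2026), who identify the obstacle and propose two replacements. The first is a gradient-boosting surrogate, of depth four in their experiments. The second is the additive causal forest, which forms the ratio within each tree and underlies their CausalTreeHFD algorithm. They prove that it is consistent for the CATE. Fidelity to the original forest is assessed empirically, with no bound in either direction.

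A second line of work compresses ensembles that already aggregate by summing or voting (Vidal and Schiffer, 2020; Vu and Watson, 2026), or compares the expressive power of trees, ensembles and layered forests (Komusiewicz et al., 2023; Lyu et al., 2024). We know of no earlier bound for the pooling rule of causal forests.

Our tools are classical. The best polynomial approximation of a simple fraction goes back to Chebyshev, and the functions in Lemma 1 are Chebyshev–Markov fractions (Achieser, 1956). Symmetrization, dual certificates and composition with parities come from the polynomial method (Minsky and Papert, 1969; Nisan and Szegedy, 1994; Bun and Thaler, 2022). Fourier concentration of narrow decision lists follows from the switching lemma (Håstad, 1986; Linial et al., 1993; see also Lovett et al., 2020). We prove the version we need with the encoding of Razborov (1995), as used by Lecomte and Tan (2021), and pass to product distributions following Blais et al. (2010).

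### 1.2 Contributions

We study two forms of the causal forest with bounded leaf values: the uncentered form, which is the one covered by the theory of Patinier et al., and an idealized centered form. Worst cases range over all tree partitions, numbers of trees and dimensions.

Theorem 1 gives the exact worst-case error of the best additive ensemble of any depth at least that of the forest. The upper bound is an explicit surrogate. Its key step lifts a one-variable polynomial approximation to the whole forest with no loss, even though the leaf values are arbitrary. The lower bound holds for every sum of low-order interactions, and so limits every decomposition algorithm truncated at that order. Theorem 2 allows arbitrary depth, and shows that the number of leaves needed is polynomial in the size of one tree, with an exponent that we identify.

Theorem 3 turns to the large-sample limit of forests with fixed splits, fitted on i.i.d. data with oracle centering. The geometric rate remains optimal there, and under poor overlap the additive replacement can lose almost all of the true signal. Theorem 4 shows that the required depth is bounded uniformly in the overlap when covariates are independent.

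## 2 ALGORITHMS

We first define the forests and their competitors, and then construct the optimal surrogate.

### 2.1 Background Definitions

#### 2.1.1 Additive Ensembles

Covariates lie in $[0,1]^p$, and trees use binary axis-aligned splits. An *additive ensemble* is a finite sum of functions, each constant on the leaves of a tree. Its depth is the largest depth of its trees, and its size is their total number of leaves. We use the density assumption of Patinier et al.

**Assumption 1.** The covariate density $f$ is Lipschitz and bounded above and below by positive constants, which may depend on $f$.

Let $\|\cdot\|_f$ be the $L^2(f)$ norm. Let $\mathcal V_k$ be the space of sums of square-integrable functions of at most $k$ covariates each, and put

$$\operatorname{dist}_f(F,\mathcal V_k)=\inf_{g\in\mathcal V_k}\|F-g\|_f .$$

Every ensemble of depth at most $k$ belongs to $\mathcal V_k$. The sum of the components reported by CausalTreeHFD in practice belongs to $\mathcal V_2$, whatever the depth of the trees.

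#### 2.1.2 Causal Forests

A forest has $B$ trees. Let $L_b(\mathbf x)$ be the leaf of tree $b$ containing $\mathbf x$. Each tree spreads unit weight evenly over the observations of its estimation subsample in this leaf. Averaging over trees gives weights $\alpha_i(\mathbf x)$, and the prediction is the weighted slope

$$\tau_{\rm grf}(\mathbf x)=\frac{\sum_i\alpha_i(\mathbf x)(W_i-\bar W_\alpha)(Y_i-\bar Y_\alpha)}{\sum_i\alpha_i(\mathbf x)(W_i-\bar W_\alpha)^2},\tag{1}$$

where bars denote weighted means. Applying (1) to tree $b$ alone gives $\tau_{n,b}$. The *additive causal forest* is $\tau_n=B^{-1}\sum_b\tau_{n,b}$.

**Specification 1 (uncentered forest).** Treatments are binary and outcomes lie in $[-1,1]$. The treated fraction $e_b$ of every leaf lies in $[\eta,1-\eta]$, where $0<\eta<1/2$. We set $\kappa=(1-\eta)/\eta$.

**Specification 2 (centered forest).** Treatments are real residuals with mean zero in every leaf. Their leaf variances $\sigma_b^2$ are positive and differ by at most a factor $\kappa>1$ across the forest. Moreover, $|\tau_{n,b}|\le1$.

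Specification 2 idealizes local centering. Section 3.3 shows how its prediction formula arises in large samples. In both cases, define

$$s=\frac{\kappa-1}{\kappa+1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad 
\gamma_m=\begin{cases}s\,q^{m-1}&\text{under Specification 1,}\\ q^m&\text{under Specification 2,}\end{cases}$$

for $m\ge1$. Note that $s=2q/(1+q^2)$.

We give each leaf a *state* $z_b\in[-1,1]$. It is defined by $e_b=(1+sz_b)/2$ in the first case. In the second, it is defined by $\sigma_b^2=\sigma^2_{\max}(1+sz_b)/(1+s)$, where $\sigma^2_{\max}$ is the largest leaf variance. For leaf values $v=(v_b)_b$, write

$$t=\frac1B\sum_bz_b,\qquad R_s[v]=\frac{\sum_b(1+sz_b)v_b}{\sum_b(1+sz_b)}.$$

All these quantities are functions of $\mathbf x$. Let $y_{1,b}$ and $y_{0,b}$ be the mean outcomes of treated and control observations in a leaf. A slope on a binary regressor is a difference of means, so (1) becomes

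$$\tau_{\rm grf}=\begin{cases}R_s[y_1]-R_{-s}[y_0]&\text{under Specification 1,}\\ R_s[(\tau_{n,b})_b]&\text{under Specification 2.}\end{cases}\tag{2}$$

### 2.2 Optimal Surrogates

Fix $m\ge1$. The surrogate is built in two steps.

**Step 1: Polynomials in one variable.** Let $h_s(t)=(t+s)/(1+st)$. For $t=\cos\phi$ with $\phi\in[0,\pi]$, put $\zeta=e^{i\phi}$ and

$$\beta_q=\frac{\zeta+q}{1+q\zeta},\qquad C(t)=\operatorname{Re}(\zeta^m\beta_q),\qquad \tilde C(t)=\operatorname{Re}(\zeta^{m-1}\beta_q\beta_{-q}).$$

Define

$$\begin{aligned}
P_{\rm c}&=h_s-(-q)^m\,C,\\
P_1&=h_s-(-1)^m sq^{m-1}\,\tfrac{1-st}{2}\,\tilde C,\\
P_0&=h_{-s}-sq^{m-1}\,\tfrac{1+st}{2}\,\tilde C .
\end{aligned}\tag{3}$$

Lemma 1 shows that these are polynomials of degree at most $m$.

**Step 2: Lifting to the forest.** For a polynomial $P$ of degree at most $m$, put

$$\ell(t)=\tfrac{1+t}2\,(1-P(1))+\tfrac{1-t}2\,(1+P(-1)),\qquad A_\pm(t)=\frac{1\pm P(t)-\ell(t)}{1\pm t}.$$

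The numerator of $A_\pm$ vanishes at $t=\mp1$, so $A_\pm$ is a polynomial of degree at most $m-1$. Define

$$G[P,v]=\frac1B\sum_b v_b\left(\frac{1+z_b}2A_+(t)+\frac{1-z_b}2A_-(t)\right).\tag{4}$$

Our surrogate is $G_m=G[P_1,y_1]-G[P_0,y_0]$ under Specification 1, and $G_m=G[P_{\rm c},(\tau_{n,b})_b]$ under Specification 2.

Expanding (4) gives a sum of products of at most $m$ tree functions. Such a product is itself a tree function, obtained by attaching each tree below every leaf of the previous one. Thus $G_m$ has depth at most $md$ if the forest has depth at most $d$. Using $P(t)=t$ throughout instead of (3) gives $\ell=0$ and $A_\pm=1$, which recovers the additive causal forest.

## 3 THEORETICAL PROPERTIES

Theorems 1, 2 and 4 and Corollary 1 hold for either specification, with the corresponding $\gamma_m$. A forest is *admissible* if it satisfies the chosen specification. All proofs are in Appendix A.

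### 3.1 Exact Error at a Given Depth

**Theorem 1.** *Let $k\ge d\ge1$ and $m=\lfloor k/d\rfloor$.*

*(i) For every admissible forest of depth at most $d$, the ensemble $G_m$ has depth at most $k$ and satisfies*

$$\sup_{\mathbf x}|\tau_{\rm grf}(\mathbf x)-G_m(\mathbf x)|\le\gamma_m .$$

*(ii) For every $B>2(m+\sqrt\kappa)^2$, there are an admissible forest of $B$ trees of depth $d$ in dimension $p=Bd$, and a density satisfying Assumption 1, such that*

$$\operatorname{dist}_f(\tau_{\rm grf},\mathcal V_k)\ge\gamma_m\left(1-\frac{2(m+\sqrt\kappa)^2}{B}\right).$$

The worst-case error is therefore exactly $\gamma_m$. The lower bound allows the competitor to know both the forest and the density, and to use arbitrarily many trees. Extra depth helps in the worst case only when it completes a multiple of $d$.

Since $\log(1/q)\sim2/\sqrt\kappa$ as $\kappa\to\infty$, the depth required for a fixed error $\varepsilon\in(0,1)$ is asymptotic to $\frac d2\sqrt\kappa\log(1/\varepsilon)$.

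We can also locate the additive causal forest exactly.

**Corollary 1.** *For every $d\ge1$, the supremum of $\|\tau_{\rm grf}-\tau_n\|_\infty$ over admissible forests of depth at most $d$ is $2\gamma_1$. The optimal value $\gamma_1$ is attained on the same trees by replacing the leaf value $\tau_{n,b}$ with*

$$\Big(1-\frac{s^2}2\Big)\tau_{n,b}+\Big(e_b-\frac12\Big)(y_{1,b}+y_{0,b})$$

*under Specification 1, and with $(1+qz_b)\tau_{n,b}$ under Specification 2.*

Hence the worst-case fidelity of the first step of CausalTreeHFD can be improved by a factor of two by changing leaf values. Any further improvement requires at least twice the depth.

### 3.2 Size at Arbitrary Depth

Deep surrogates escape Theorem 1, but they must be large. Let $S_\varepsilon(N)$ be the smallest integer with the following property. For every admissible forest with at most $N$ leaves per tree, and every density satisfying Assumption 1, some additive ensemble $g$ of size at most $S_\varepsilon(N)$ has $\|\tau_{\rm grf}-g\|_f\le\varepsilon$.

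**Theorem 2.** *Let $m\ge1$ and $\gamma_{m+1}<\varepsilon<\gamma_m$. There are constants $K_1,K_2>0$, depending only on $\kappa$ and $\varepsilon$, such that for all $N\ge2$,*

$$K_1N^{m+1}\le S_\varepsilon(N)\le K_2N^{m+1}.$$

*The lower bound holds with a number of trees and a dimension that do not depend on $N$.*

The forests in the lower bound have only $O(N)$ leaves in total. Thus no conversion into an explicit additive ensemble can be polynomial in the size of the forest with an exponent independent of the accuracy.

### 3.3 Forests Fitted on Independent Observations

The preceding lower bounds choose the estimation subsamples adversarially. We now require all trees to sample from one population, which also defines the norm. Together with Assumption 1, the next assumption gives the statistical model of Patinier et al., with a normalization of the CATE $\tau$.

**Assumption 2.** The observations are i.i.d. and satisfy consistency, unconfoundedness and positivity. The propensity score $e$ and the conditional means of both potential outcomes are Lipschitz. The function $\mathbb E[Y^2\mid\mathbf X]$ is bounded, and $|\tau|\le1$.

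Fix the tree partitions, center $W$ and $Y$ at their true conditional means, and put $\omega=e(1-e)$. As the estimation subsamples grow, the law of large numbers applies in each of the finitely many leaves. Hence (1) converges in probability, uniformly in $\mathbf x$, to

$$\tau_\infty(\mathbf x)=\frac{\sum_b\mathbb E[\omega(\mathbf X)\tau(\mathbf X)\mid \mathbf X\in L_b(\mathbf x)]}{\sum_b\mathbb E[\omega(\mathbf X)\mid \mathbf X\in L_b(\mathbf x)]}.\tag{5}$$

If $\eta<e<1-\eta$, this has the centered form in (2) with $\kappa=1/(4\eta(1-\eta))$. The proof of Theorem 1(i) uses only that form, so depth $md$ gives error at most $q^m$. The base $q$ cannot be lowered.

**Theorem 3.** *(i) Fix $\eta\in(0,1/2)$, let $q$ correspond to $\kappa=1/(4\eta(1-\eta))$, and let $0<r<q$. There is $K>0$ such that, for all $k\ge d\ge1$, some partitions of depth $d$ and some distribution satisfying Assumptions 1–2 with $\eta<e<1-\eta$ give*

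$$\operatorname{dist}_f(\tau_\infty,\mathcal V_k)\ge K\,r^{\lfloor k/d\rfloor}.$$

*(ii) For every $k\ge1$ and $\delta\in(0,1)$, there are partitions of depth one and a distribution satisfying Assumptions 1–2, with a positivity constant depending on $k$ and $\delta$, such that*

$$\|\tau_\infty-\tau\|_f\le\delta\qquad\text{and}\qquad\operatorname{dist}_f(\tau,\mathcal V_k)\ge1-\delta .$$

The zero function has error at most one. In part (ii), the pooled stumps are therefore almost exact, while no surrogate of depth $k$ does appreciably better than predicting zero. The interactions created by pooling can carry nearly all of the treatment heterogeneity.

### 3.4 Independent Covariates

The factor $\sqrt\kappa$ in the required depth needs dependence between covariates.

**Theorem 4.** *(i) Suppose that $f$ is at most $M$ times a product density. For every $\kappa$, every admissible forest of depth at most $d$ and every $k\ge1$, some additive ensemble $g$ of depth at most $k$ satisfies*

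$$\|\tau_{\rm grf}-g\|_f^2\le8M\exp\Big(-\frac{k}{10d}\Big).$$

*For independent covariates, $M=1$ and $g$ is the HFD of $\tau_{\rm grf}$ truncated at order $k$.*

*(ii) If $\kappa\ge3$ and $k\ge d$, some admissible forest of depth $d$ satisfies $\operatorname{dist}_f(\tau_{\rm grf},\mathcal V_k)\ge\frac34(2\mathrm e)^{-\lfloor k/d\rfloor}$ for the uniform density.*

For $\kappa\ge3$ and small $\varepsilon$, the worst-case depth is thus of order $d\log(1/\varepsilon)$ under independence, and of order $d\sqrt\kappa\log(1/\varepsilon)$ in general, with universal constants. The proof of (i) writes each ratio in (2) exactly as an average of decision lists whose rules are the leaves of the forest.

## 4 EXAMPLES

All values below are computed from the formulas above.

**Example A: Two stumps.** Take two stumps that split different uniform covariates at $1/2$. In each right leaf, 90% of observations are treated and all outcomes equal $1$. In each left leaf, 10% are treated and all outcomes equal $-1$. Every tree estimates a zero effect, so $\tau_n=0$ and all components of CausalTreeHFD vanish. Yet

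$$\tau_{\rm grf}=0.8-0.8\,z_1z_2 .$$

Pooling has created a pure interaction. The additive causal forest has uniform error $1.6=2\gamma_1$. The corrected leaves of Corollary 1 give the constant $0.8$, whose error $\gamma_1$ is optimal in $\mathcal V_1$.

**Example B: The role of overlap.** The table gives worst-case values under Specification 1. The last two columns correspond to $\varepsilon=0.06$.

| $\eta$ | Error of $\tau_n$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | Depth needed | Size needed |
|---|---|---|---|---|---|---|
| 0.4 | 0.40 | 0.20 | 0.020 | 0.002 | $2d$ | $\Theta(N^2)$ |
| 0.1 | 1.60 | 0.80 | 0.40 | 0.20 | $5d$ | $\Theta(N^5)$ |
| 0.02 | 1.92 | 0.96 | 0.72 | 0.54 | $11d$ | $\Theta(N^{11})$ |

**Example C: The simulations of Patinier et al.** Their three simulated experiments use $e\in\{0.4,0.6\}$, so $\omega$ is the constant $0.24$. The limit (5) is then exactly additive. The close agreement they report between $\tau_n$ and $\tau_{\rm grf}$ is thus observed in the most favorable case for fidelity.

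## 5 CONCLUSION

For both forms of the causal forest studied here, the sequence $\gamma_m$ determines the worst-case error, depth and size of additive replacements. The additive causal forest is a factor of two from optimal at its own depth. Beyond that, each further factor $q$ in the error costs $d$ more levels and one more power of the tree size.

**Limitations.** The lower bounds use chosen partitions, and we do not show that greedy splitting selects them. Estimated local centering satisfies the zero-mean condition of Specification 2 only approximately. The surrogates $G_m$ are optimized for worst-case fidelity to the forest, and we do not claim that they are consistent for the CATE at fixed $m$. The exponential constants in the two parts of Theorem 4 do not match.

# Supplementary Materials

## A Proofs of theorems

The lower bounds share one construction. Given trees whose leaves carry states $z_b\in\{-1,1\}$, give each tree its own estimation subsample, with the same number of observations in every leaf. This number can be arbitrarily large.

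- Under Specification 1, treat a fraction $(1+sz_b)/2$ of each leaf. Give treated observations the outcome $(-1)^mz_b$, and controls the outcome $-z_b$.
- Under Specification 2, give half of each leaf the treatment $W=\sqrt{1+sz_b}$ and the other half its opposite. Set $Y=z_bW$.

We call the result a *two-state forest*. Since $z_b^2=1$, we have $R_{\pm s}[z]=h_{\pm s}(t)$. Hence

$$\tau_{\rm grf}=H(t),\qquad H=\begin{cases}(-1)^mh_s+h_{-s}&\text{under Specification 1,}\\ h_s&\text{under Specification 2.}\end{cases}\tag{6}$$

The first construction needs a rational $\eta$. For irrational $\eta$, we use a slightly larger rational value. The forest remains admissible, and the conclusions follow by continuity, because each is either a supremum or is obtained with strict slack.

A *parity forest* is a two-state forest with $p=Bd$ covariates, divided into $B$ blocks of size $d$. Tree $b$ splits every covariate of block $b$ at $1/2$, and $z_b$ is the product of the signs of $x^{(j)}-1/2$ over that block.

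### A.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We use Lemmas 1–4 below.

**Upper bound.** The depth was checked in Section 2.2. Under Specification 2, Lemma 1 gives $|h_s-P_{\rm c}|\le q^m$, and Lemma 2 concludes. Under Specification 1, Lemma 1 gives

$$|h_s(t)-P_1(t)|\le\gamma_m\frac{1-st}2,\qquad |h_{-s}(t)-P_0(t)|\le\gamma_m\frac{1+st}2 .$$

Both bounds are affine in $t$. By Lemma 2, they also bound the errors on the two ratios in (2). Their sum is $\gamma_m$.

**Lower bound.** Take the parity forest. Let $\psi$ and $\gamma_{m,B}$ be as in Lemma 3, and put $\Psi(\mathbf x)=\psi(z(\mathbf x))$. If $\mathbf X$ is uniform, then $Z=z(\mathbf X)$ is uniform on $\{-1,1\}^B$.

Let $g$ depend only on a set $J$ of at most $k$ covariates. Since $k<(m+1)d$, the set $J$ contains at most $m$ complete blocks. Every other block has a sign outside $J$, so the states of those blocks are jointly independent of $\mathbf X^{(J)}$. Thus $\mathbb E[g(\mathbf X)\mid Z]$ depends on at most $m$ states, and $\int\Psi g=0$.

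By linearity and (6), every $g\in\mathcal V_k$ satisfies

$$\int|\Psi|\,|\tau_{\rm grf}-g|\ \ge\ \int\Psi\,(\tau_{\rm grf}-g)\ \ge\ \gamma_{m,B}.\tag{7}$$

The function $|\Psi|$ is a density. For any $\delta>0$, Lemma 4 gives a density $f\ge|\Psi|/(1+\delta)$ satisfying Assumption 1. Then

$$\|\tau_{\rm grf}-g\|_f\ge\int f\,|\tau_{\rm grf}-g|\ge\frac{\gamma_{m,B}}{1+\delta}.$$

Since $\pi/2<2$, a small enough $\delta$ gives the stated bound. ∎

**Lemma 1.** *The functions in (3) are polynomials of degree at most $m$. Each of $C$ and $\tilde C$ is bounded by one in absolute value, has Lipschitz constant at most $\frac\pi2(m+\sqrt\kappa)^2$, and takes the values $(-1)^i$ at some points $1=t_0>t_1>\dots>t_{m+1}=-1$.*

*Proof.* Since $s=2q/(1+q^2)$, we have

$$\operatorname{Re}\beta_{\pm q}=\frac{(1+q^2)t\pm2q}{1+q^2\pm2qt}=h_{\pm s}(t).$$

The real part of a real polynomial of degree $j$ in $\zeta$ is a polynomial of degree at most $j$ in $t$. Now

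$$\beta_q-(-q\zeta)^m\beta_q=(\zeta+q)\sum_{j=0}^{m-1}(-q\zeta)^j,$$

which proves the claim for $P_{\rm c}$. For the other two functions, expand

$$\beta_{\pm q}=\pm q+(1-q^2)\sum_{j\ge1}(\mp q)^{j-1}\zeta^j,\qquad 
\beta_q\beta_{-q}=-q^2+(1-q^4)\sum_{j\ge1}q^{2j-2}\zeta^{2j}.$$

Compare $(-1)^m\beta_q+\beta_{-q}$ with $sq^{m-1}\zeta^{m-1}\beta_q\beta_{-q}$. For $j\ge m$, the coefficient of $\zeta^j$ in both is $2(1-q^2)q^{j-1}$ if $j-m$ is odd, and zero otherwise. Hence

$$Q=(-1)^mh_s+h_{-s}-sq^{m-1}\tilde C\tag{8}$$

is a polynomial of degree at most $m-1$. Using $(1\pm st)h_{\pm s}=t\pm s$, we obtain

$$(-1)^mP_1=\frac{1-st}2Q+\frac{(-1)^m(t+s)-(t-s)}2,\qquad P_0=Q-(-1)^mP_1 .$$

Both have degree at most $m$.

Next, $\beta_{\pm q}=e^{i\vartheta_\pm(\phi)}$, where $\vartheta_\pm$ increases from $0$ to $\pi$ on $[0,\pi]$, with

$$\vartheta_\pm'(\phi)=\frac{1-q^2}{1+q^2\pm2q\cos\phi}\le\frac{1+q}{1-q}=\sqrt\kappa .$$

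At each $\phi$, at least one of these two derivatives is at most one. So each of $C$ and $\tilde C$ has the form $\cos\Theta(\phi)$, where $\Theta$ increases from $0$ to $(m+1)\pi$ and $\Theta'\le\Omega:=m+\sqrt\kappa$. This gives the bound by one and the points $t_i$. Finally,

$$|\sin\Theta(\phi)|\le\Omega\min(\phi,\pi-\phi)\le\tfrac\pi2\Omega\sin\phi .$$

The derivative with respect to $t$ is $\Theta'\sin\Theta/\sin\phi$, which is therefore at most $\frac\pi2\Omega^2$ in absolute value. ∎

**Lemma 2.** *Let $|s|<1$ and $z_b,v_b\in[-1,1]$. For every polynomial $P$,*

$$|R_s[v]-G[P,v]|\le\max\{|\ell(t)|,\ |h_s(t)-P(t)|\}.$$

*If $|h_s-P|\le\Lambda$ on $[-1,1]$ for an affine function $\Lambda$, then the right-hand side is at most $\Lambda(t)$.*

*Proof.* Since $|v_b|\le1$, there are $c_\pm\in[-1,1]$ such that

$$\frac1B\sum_b\frac{1\pm z_b}2v_b=c_\pm\frac{1\pm t}2 .$$

We have

$$1+sz_b=(1+s)\frac{1+z_b}2+(1-s)\frac{1-z_b}2,\qquad 1\pm h_s(t)=\frac{(1\pm s)(1\pm t)}{1+st}.$$

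It follows that

$$R_s[v]=c_+\frac{1+h_s}2+c_-\frac{1-h_s}2,\qquad G[P,v]=c_+\frac{1+P-\ell}2+c_-\frac{1-P-\ell}2 .$$

With $E=h_s-P$, the difference is $c_+(\ell+E)/2+c_-(\ell-E)/2$. Its absolute value is at most $(|\ell+E|+|\ell-E|)/2=\max\{|\ell|,|E|\}$.

For the last claim, $h_s(\pm1)=\pm1$ gives $\ell(\pm1)=\pm E(\pm1)$. Thus $|\ell|\le\Lambda$ at both endpoints. As $\ell$ and $\Lambda$ are affine, this holds on the whole interval. ∎

**Lemma 3.** *Suppose that $\gamma_{m,B}:=\gamma_m\big(1-\frac{\pi}{2B}(m+\sqrt\kappa)^2\big)>0$. Let $Z$ be uniform on $\{-1,1\}^B$, and let $\bar Z$ be the average of its coordinates. There is a function $\psi(z)$, depending only on $\bar z$ and nonzero when $\bar z=\pm1$, such that*

$$\mathbb E|\psi(Z)|=1,\qquad \mathbb E[\psi(Z)H(\bar Z)]\ge\gamma_{m,B},\qquad \mathbb E[\psi(Z)g(Z)]=0$$

*for every function $g$ of at most $m$ coordinates.*

*Proof.* By (3) and (8), $H$ is a polynomial of degree at most $m$ plus a function $E$ equal to $\pm\gamma_mC$ or $\gamma_m\tilde C$. Round each point $t_i$ of Lemma 1 to a nearest possible value $u_i$ of $\bar Z$. Then $|u_i-t_i|\le1/B$. By the Lipschitz bound, the values $E(u_i)$ alternate in sign and satisfy $|E(u_i)|\ge\gamma_{m,B}$. In particular, consecutive points remain distinct, so $1=u_0>\dots>u_{m+1}=-1$.

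Take $\lambda_i$ proportional to $1/\prod_{j\ne i}(u_i-u_j)$, with $\sum_i|\lambda_i|=1$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $m$. With the appropriate overall sign,

$$\sum_i\lambda_iH(u_i)=\sum_i|\lambda_i|\,|E(u_i)|\ge\gamma_{m,B}.$$

Set $\psi(z)=\lambda_i/\mathbb P(\bar Z=u_i)$ when $\bar z=u_i$, and $\psi(z)=0$ otherwise. This gives the first two properties.

For the third, it suffices by linearity to let $g$ be the indicator that $j\le m$ given coordinates equal one. Given that exactly $a$ coordinates of $Z$ equal one, its mean is $\binom aj/\binom Bj$. This is a polynomial of degree $j$ in $\bar Z$, so the weights annihilate it. ∎

**Lemma 4.** *Let $u$ be constant on each box of a finite partition of $[0,1]^p$. There are Lipschitz functions $u_j$ with $u\le u_j\le\sup u$ and $u_j\to u$ almost everywhere. If $u$ is a density, there are uniformly bounded densities $f_j$ satisfying Assumption 1 such that $f_j\to u$ almost everywhere and $f_j\ge u/(1+\delta_j)$, where $\delta_j\to0$.*

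*Proof.* Take $u_j(\mathbf x)=\sup_{\mathbf y}\{u(\mathbf y)-j\|\mathbf x-\mathbf y\|\}$. This function is $j$-Lipschitz, and eventually equals $u$ at each interior point of a box. For a density, let $f_j$ be $u_j+1/j$ divided by its integral. That integral tends to one by dominated convergence. ∎

*Proof of Corollary 1.* Apply Lemma 2 with $P(t)=t$, for which $\ell=0$. Under Specification 2, it gives

$$|\tau_{\rm grf}-\tau_n|\le h_s(t)-t=\frac{s(1-t^2)}{1+st}.$$

The right-hand side is concave, with maximum $2q$ at $t=-q$. Under Specification 1, it gives

$$|\tau_{\rm grf}-\tau_n|\le h_s(t)-h_{-s}(t)=\frac{2s(1-t^2)}{1-s^2t^2},$$

whose maximum is $2s$, at $t=0$. Both inequalities are equalities for the parity forest with $m=1$, and its values of $t$ become dense in $[-1,1]$ as $B$ grows. The supremum is therefore $2\gamma_1$.

It remains to compute $G_1$. For $m=1$, the polynomials $A_\pm$ are the constants $1\mp E(\pm1)$, where $E$ is the function subtracted in (3). Also, $C(\pm1)=\tilde C(\pm1)=1$. The multiplier of $v_b$ in (4) is thus $1+qz_b$ for $P_{\rm c}$, $1-s^2/2+sz_b/2$ for $P_1$, and $1-s^2/2-sz_b/2$ for $P_0$. Since $sz_b/2=e_b-1/2$, these give the stated leaf values. ∎

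### A.2 Proof of Theorem 2

*Proof.* **Upper bound.** Consider $G_{m+1}$, whose polynomials $A_\pm$ have degree at most $m$. Draw $b_0,\dots,b_m$ independently and uniformly from $\{1,\dots,B\}$. In (4), replace the average by its summand $b=b_0$, and replace each power $t^j$ by $z_{b_1}\cdots z_{b_j}$. Under Specification 1, do this for both ratios with the same indices.

The resulting random function has expectation $G_{m+1}$ and is constant on the leaves of a tree with at most $N^{m+1}$ leaves. It is bounded by a constant $K$ depending only on $m$ and $\kappa$.

We now use Maurey's sampling argument. The average $g$ of $j$ independent copies satisfies $\mathbb E\|g-G_{m+1}\|_f^2\le K^2/j$. For $j=\lceil K^2/(\varepsilon-\gamma_{m+1})^2\rceil$, some realization is therefore within $\varepsilon$ of $\tau_{\rm grf}$, by Theorem 1(i). Its size is at most $jN^{m+1}$.

**Lower bound.** Fix $B$ and $\delta>0$ such that $\gamma_{m,B}>(1+\delta)\varepsilon$. Put $p=B$ and $a=\lfloor N/2\rfloor\ge N/3$. Let tree $b$ divide covariate $b$ into $2a$ equal intervals with alternating states. Take the corresponding two-state forest, put $\Psi=\psi\circ z$, and choose $f\ge|\Psi|/(1+\delta)$ by Lemma 4.

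Divide $[0,1]^B$ into $a^B$ cubes of side $1/a$. Under the uniform law on any one cube, the states are independent uniform signs, each determined by its own covariate.

Let $g$ be an ensemble of size $S$. It is a linear combination of $S$ indicators of boxes. Along a given coordinate, a box has an endpoint in the interior of at most two of the $a$ intervals of length $1/a$. Call a cube *bad* if, for some box, this happens along at least $m+1$ sides of the cube. By a union bound, the fraction of bad cubes is at most

$$\nu=S\binom B{m+1}\Big(\frac2a\Big)^{m+1}.$$

On every other cube, $g$ is almost everywhere a sum of functions of at most $m$ covariates. Lemma 3 then shows, as in (7), that the average of $|\Psi|\,|\tau_{\rm grf}-g|$ over this cube is at least $\gamma_{m,B}$. Summing over these cubes gives

$$\|\tau_{\rm grf}-g\|_f\ge\frac{(1-\nu)\gamma_{m,B}}{1+\delta}.$$

An error of at most $\varepsilon$ forces $\nu\ge1-(1+\delta)\varepsilon/\gamma_{m,B}>0$. Hence $S\ge K_1N^{m+1}$. ∎

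### A.3 Proof of Theorem 3

*Proof.* We use the partitions and states of the parity forest, and the function $\Psi$ for Specification 2. We first construct step functions $(f_0,\omega_0,\tau_0)$, and then smooth them.

In both parts, $f_0$ is a function of $t(\mathbf x)$ that is positive where $t=\pm1$. By symmetry, for a leaf $L$ with state $\pm1$, the probability

$$\rho_\pm=\mathbb P(t(\mathbf X)=\pm1\mid\mathbf X\in L)$$

is positive and depends only on that state. Such a leaf does not meet $\{t=\mp1\}$.

**Construction for (i).** Let $m=\lfloor k/d\rfloor$ and $s'=2r/(1+r^2)<s$. Fix $\rho\in(s'/s,1)$, and put

$$\lambda=\frac{1-\rho}{1+\rho},\qquad\theta=\frac{\rho-s'}2,\qquad c=\frac1{4(1+s)}.$$

These constants are positive and do not depend on $d$ or $k$. Note that $c(1-s)=\eta(1-\eta)$.

Build $\Psi$ for the parameter $s'$, with $B$ large enough that the bound in (7) is at least $r^m/2$. Let $f_0$ be the mixture of $|\Psi|$, with weight $\lambda$, and of the uniform density on $\{|t|=1\}$, with weight $1-\lambda$. Then

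$$\rho_\pm\ge\frac{(1-\lambda)/2}{(1-\lambda)/2+\lambda}=\rho .$$

On $\{t=\pm1\}$, set

$$\omega_0=c\Big(1\pm\frac{s'}{\rho_\pm}\Big),\qquad\tau_0=\pm\theta\,\frac{1\pm s'}{\rho_\pm\pm s'}.$$

Elsewhere, set $\omega_0=c$ and $\tau_0=0$. We have $|\tau_0|\le1$. Since $s'/\rho<s$, we also have $\eta(1-\eta)<\omega_0<1/4$.

In a leaf with state $\pm1$, the conditional means of $\omega_0$ and $\omega_0\tau_0$ are $c(1\pm s')$ and $\pm\theta c(1\pm s')$. Formula (5) therefore gives the function $F=\theta h_{s'}(t)$. By (7), every $g\in\mathcal V_k$ satisfies

$$\int f_0\,|F-g|\ge\lambda\theta r^m/2.\tag{9}$$

**Construction for (ii).** Take $d=1$ and $m=k$. Choose $\kappa$, and then $B$, large enough that $\gamma_{m,B}>1-\delta/2$. Let $f_0=|\Psi|$ and $\tau_0=h_s(t)$. Set $\omega_0=c(1\pm s)/\rho_\pm$ on $\{t=\pm1\}$ and $\omega_0=0$ elsewhere, with $c>0$ small enough that $\omega_0\le1/5$.

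Since $h_s(\pm1)=\pm1$, the leaf means of $\omega_0$ and $\omega_0\tau_0$ are $c(1\pm s)$ and $\pm c(1\pm s)$. Formula (5) gives $F=h_s(t)=\tau_0$. By (7), every $g\in\mathcal V_k$ satisfies

$$\int f_0\,|F-g|\ge1-\delta/2.\tag{10}$$

**Smoothing.** Apply Lemma 4 to the three step functions, and add $1/j$ to the approximation of $\omega_0$. This gives uniformly bounded Lipschitz functions $(f_j,\omega_j,\tau_j)$ that converge almost everywhere to $(f_0,\omega_0,\tau_0)$, with $|\tau_j|\le1$.

For large $j$, the range of $\omega_j$ is a compact subset of $(0,1/4)$, and of $(\eta(1-\eta),1/4)$ in part (i). Hence $e=(1-\sqrt{1-4\omega_j})/2$ is Lipschitz, has the required positivity, and satisfies $e(1-e)=\omega_j$.

Draw $\mathbf X$ from $f_j$, draw $W$ with propensity $e$, and set $Y(w)=(w-e(\mathbf X))\tau_j(\mathbf X)$. Assumptions 1–2 hold, and the CATE is $\tau_j$.

By dominated convergence, all leaf means in (5) converge as $j\to\infty$, and the limiting denominators are positive. Thus $\tau_\infty\to F$ uniformly. Since $f_j\ge f_0/(1+\delta_j)$, inequality (9) gives part (i) for large $j$, with $K=\lambda\theta/4$. In part (ii), we also have $\|\tau_j-F\|_{f_j}\to0$, so both claims follow from (10) and the triangle inequality. ∎

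### A.4 Proof of Theorem 4

*Proof.* **Upper bound.** Work under the product density. The HFD $F=\sum_JF^{(J)}$ is then the classical orthogonal Hoeffding decomposition. Let $\Pi_kF=\sum_{|J|>k}F^{(J)}$.

Consider one ratio $R=\sum_bw_bv_b/\sum_bw_b$ in (2), with positive leaf weights and $|v_b|\le1$. Give every leaf an independent exponential time whose rate is its weight. Let $D(\mathbf x)$ be the value of the earliest leaf containing $\mathbf x$. Among independent exponential times, each is the smallest with probability proportional to its rate. Hence

$$R(\mathbf x)=\mathbb E[D(\mathbf x)]\qquad\text{for every }\mathbf x .$$

By convexity of the norm, it suffices to bound $\|\Pi_kD\|$ for each fixed ordering of the leaves.

Draw independent covariate vectors $\mathbf X_+$ and $\mathbf X_-$. For $\xi\in\{-1,1\}^p$, let $\mathbf X_\xi$ take coordinate $j$ from $\mathbf X_{\xi_j}$, and put $F(\xi)=D(\mathbf X_\xi)$. A leaf constrains at most $d$ coordinates, and each constraint becomes true, false, or a literal in $\xi_j$. Thus $F$ is a decision list as in Lemma 5 below.

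For $\rho\in[0,1]$, let $\xi$ be uniform, and let each coordinate of $\xi'$ independently agree with $\xi$ with probability $(1+\rho)/2$. Then $\mathbf X_{\xi'}$ keeps each coordinate of $\mathbf X_\xi$ with that probability, and otherwise resamples it. Computing $\mathbb E[F(\xi)F(\xi')]$ with the Fourier expansion of $F$ and with the HFD of $D$ gives

$$\mathbb E\sum_I\rho^{|I|}\hat F(I)^2=\sum_J\Big(\frac{1+\rho}2\Big)^{|J|}\|D^{(J)}\|^2 .$$

Both sides are polynomials in $\rho$, so this identity holds for all real $\rho$.

Take $\theta=(3/2)^{1/(4d)}$, $a=2(\theta-1)$ and $\rho=1+a$. Then $(1+\rho)/2=\theta$ and $(1+2a)^d\le\theta^{4d}=3/2$. Lemma 5 yields $\sum_J\theta^{|J|}\|D^{(J)}\|^2\le2$. As $\log(3/2)>2/5$, we obtain

$$\|\Pi_kD\|^2\le2\theta^{-k}\le2\exp\Big(-\frac k{10d}\Big).$$

There are at most two ratios in (2), which costs a factor of four. Passing from the product density to $f$ costs a factor $M$. This proves the bound for $g=\tau_{\rm grf}-\Pi_k\tau_{\rm grf}$.

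It remains to check the depth. Each component of $g$ depends on at most $k$ covariates, and is constant on the grid formed by all splits of the forest. It is therefore a linear combination of products of at most $k$ threshold indicators. Each such product is a tree of depth at most $k$.

**Lower bound.** Let $m=\lfloor k/d\rfloor$. Take the parity forest with $B=m+1$ and parameter $s=1/2$, which is admissible whenever $\kappa\ge3$. Under the uniform density, $\chi=\prod_bz_b$ has norm one and is orthogonal to $\mathcal V_k$, because $Bd>k$. We have

$$h_{\pm s}(t)=\pm s+(1-s^2)\sum_{j\ge1}(\mp s)^{j-1}t^j .$$

Expanding $t^j$ shows that $\int\chi t^j$ is nonnegative, and vanishes unless $j\ge B$ and $j-B$ is even. For $j=B$, it equals $B!/B^B\ge \mathrm e^{-m}$. In either case of (6), all nonzero terms of $\int\chi H(t)$ have the same sign. Hence

$$\operatorname{dist}_f(\tau_{\rm grf},\mathcal V_k)\ge\Big|\int\chi H(t)\Big|\ge(1-s^2)s^m\mathrm e^{-m}=\tfrac34(2\mathrm e)^{-m}.\qquad∎$$

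**Lemma 5.** *Let $F:\{-1,1\}^p\to[-1,1]$ return the value attached to the first satisfied rule of a finite list. Suppose that each rule is a conjunction of at most $d$ literals, and that every input satisfies some rule. If $a\ge0$ and $(1+2a)^d<2$, then*

$$\sum_I(1+a)^{|I|}\hat F(I)^2\le\frac1{2-(1+2a)^d}.$$

*Proof.* Discard any unsatisfiable rules, and write $\chi_T(\xi)=\prod_{j\in T}\xi_j$. By Parseval's identity, the left-hand side equals

$$\sum_Ta^{|T|}\sum_{I\supseteq T}\hat F(I)^2=\sum_Ta^{|T|}\,\mathbb E_{\xi_{-T}}\big(\mathbb E_{\xi_T}[F\chi_T]\big)^2 .$$

Given $(T,\xi)$, hide the coordinates in $T$ and repeat the following step. Find the first rule not contradicted by the visible coordinates. If it has no hidden coordinate, stop; otherwise, reveal its hidden coordinates. Call $(T,\xi)$ *full* if all of $T$ is eventually revealed.

For fixed $\xi_{-T}$, this procedure is a decision tree computing $F$. A leaf of this tree that leaves a coordinate hidden contributes zero to $\mathbb E_{\xi_T}[F\chi_T]$. Hence $|\mathbb E_{\xi_T}[F\chi_T]|\le\mathbb P_{\xi_T}(\text{full})\le1$, and our sum is at most

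$$2^{-p}\sum_{(T,\xi)\text{ full}}a^{|T|}.\tag{11}$$

For a full pair, let $\Gamma_1,\dots,\Gamma_r$ be the rules that cause coordinates to be revealed. Let $U_1,\dots,U_r$ be the revealed sets, which are nonempty and partition $T$. Form $y$ from $\xi$ by overwriting each $U_i$ to agree with $\Gamma_i$. Record $y$ and, for each $i$, the positions of $U_i$ within $\Gamma_i$ together with the original values $\xi_{U_i}$.

This record determines $(T,\xi)$. Indeed, suppose that $U_1,\dots,U_{i-1}$ have been restored in $y$. The current vector agrees with $\xi$ on all coordinates visible at step $i$, so it violates every rule before $\Gamma_i$. It satisfies $\Gamma_i$ by construction. We can thus identify $\Gamma_i$ as its first satisfied rule, and then restore $U_i$.

There are $2^p$ choices of $y$. Weighted by $a^{|U_i|}$, the possible records of one step have total weight at most

$$\sum_{j=1}^d\binom dj(2a)^j=(1+2a)^d-1<1 .$$

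Therefore (11) is at most $\sum_{r\ge0}\big((1+2a)^d-1\big)^r$, which is the stated bound. ∎
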